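\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\best}{\mathrm{Best}}
\newcommand{\move}{\mathrm{Move}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\grid}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Pricing Against a Moving Target\\ Nearly as Well as Any Price Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts a price at each of $T$ steps, sees only whether the item sold, and is compared with the sum of the buyer's values. Paes Leme, Sivan, Teng and Worah bound the revenue loss when the value changes at small, non-increasing rates. We drop every assumption on how the value changes. For each $\eta>0$, one algorithm loses at most $1+\eta$ times the loss of any price schedule, plus $\eta$ for each item the schedule fails to sell, plus $O_\eta(\sqrt{T(1+V)})$, where $V$ is the total movement of the schedule. The algorithm knows neither $T$ nor $V$. This gives their revenue bounds without logarithmic factors and extends them to noise and outliers. When the value is a reflected symmetric random walk plus independent noise, our loss is within a constant factor and an additive $O(\sqrt T)$ of the loss of the best seller who knows both distributions.
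\end{abstract}

\section{Introduction}

We study a seller who repeatedly offers an item to a buyer whose value changes over time. The seller learns one bit per step. A price slightly below the value loses little, while a price slightly above it loses the whole sale.

Paes Leme, Sivan, Teng and Worah \cite{PSTW} compare this seller with the first-best revenue, which is the sum of the values. They assume that the value moves by at most $\eps_t$ at step $t$, for unknown non-increasing rates with average $\bar\eps$. Their main revenue theorems give an average loss of $\tilde O(\bar\eps^{1/2})$ for adversarial values and $\tilde O(\bar\eps^{2/3})$ for martingale values.

Such a guarantee charges for every movement of the value, although a good price need not follow every movement. If the value jitters by $\gamma$ around a fixed level, then $\bar\eps$ is of order $\gamma$ and the guarantee is $\sqrt\gamma$. A fixed price loses only $O(\gamma)$.

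In this paper we charge only for the movement of a good \emph{price schedule}. The values are arbitrary, and the benchmark is still the first-best revenue. We show that the seller can nearly match the loss of all schedules at once, paying a square-root term for the movement of the schedule. For a large family of random values we then show that the resulting loss is optimal distribution by distribution.

\paragraph{Motivation}
The application in \cite{PSTW} is setting reserve prices for an advertiser whose value drifts as a budget is spent. Values in such a market also differ from query to query, and a few queries are very unlike the rest. The seller would like to follow the drift and ignore the remainder, without being told which is which.

Section~\ref{sec:setting} gives the model and Section~\ref{sec:results} describes the results.

\paragraph{Related Work}
The closest later work is by Feng and Rezaeimoghadam \cite{FR}. Given a bound $V$ on the total variation of the values, they obtain total loss $O((\sqrt{TV}+1)\log T)$ with no monotonicity assumption, and they extend this to contexts. For a fixed value and an unknown number $C$ of corrupted answers, Kalupahana et al.\ \cite{KSCM} obtain $O(C+\log^2T)$; see \cite{CS} for contexts. Our bounds always contain a $\sqrt T$ term. These two results are therefore better when the value is known in advance to be fixed or almost fixed.

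For arbitrary values, Kleinberg and Leighton \cite{KL} show that the regret against the best fixed price is $\tilde\Theta(T^{2/3})$. Jiang and Zhao \cite{JZ} adapt to unknown drift in generalized linear demand models. Karp et al.\ \cite{KKPS} study a moving threshold with binary feedback in congestion control. Measuring a comparator by its path length goes back to Zinkevich \cite{Z}, for convex losses.

Our proofs use several known ideas. Random checking steps come from \cite{PSTW}. Potential arguments for a binary search that can undo its mistakes appear in \cite{FRPU,KSCM}. Comparing regret with information gain is due to Russo and Van Roy \cite{RV}, with small-loss and non-stationary versions in \cite{BS} and \cite{MR}. Solving a minimax problem at each step to make such an argument adversarial is the method of \cite{LS,LG,XZ}.

\section{Setting}\label{sec:setting}

\paragraph{General setting.}
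At each step $t\in[T]$ an adversary picks a value $v_t\in[0,1]$. It knows the whole past, but not the seller's coins for this step or later ones. The seller posts $p_t\in[0,1]$ and observes $\sigma_t=\one\{p_t\le v_t\}$.

A \emph{schedule} is a sequence of prices $u_t\in[0,1]$, hidden from the seller, where the adversary picks $u_t$ together with $v_t$. If the values do not react to the seller's prices, they can be drawn in advance, and then the schedule may be chosen in hindsight.

\paragraph{Loss metrics.}
The revenue loss of a price $p$ at value $v$, and the seller's total loss, are
\[
\ell(p,v)=v-p\one\{p\le v\},\qquad \loss=\E\sum_{t}\ell(p_t,v_t).
\]
Dividing by $T$ gives the average loss of \cite{PSTW}. For a schedule $u$ and a time interval $I$, let
\[
L(u)=\E\sum_t\ell(u_t,v_t),\qquad N(u)=\E\sum_t\one\{u_t>v_t\},\qquad V_I(u)=\E\sum_{t,t+1\in I}|u_{t+1}-u_t|.
\]
The \emph{movement cost} of $u$ is
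\[
\move(u)=\min_{\mathcal P}\sum_{I\in\mathcal P}\sqrt{|I|(1+V_I(u))}\ \le\ \sqrt{T(1+V_{[T]}(u))},
\]
where $\mathcal P$ ranges over the deterministic partitions of $[T]$ into intervals.

The proofs also use the \emph{penalized loss} $\lambda(p,v)=\ell(p,v)+\one\{p>v\}$, which satisfies $|p-v|\le\lambda(p,v)\le2$. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Our Results and Techniques}\label{sec:results}

\paragraph{Our results}
The main result is Theorem~\ref{thm:main}. For each $\eta\in(0,1]$, an algorithm whose only input is $\eta$ guarantees, for every adversary and every schedule,
\begin{equation}\label{eq:main}
\loss\le(1+\eta)L(u)+\eta N(u)+O(\eta^{-5})\,\move(u).
\end{equation}
A simpler algorithm stores three numbers and guarantees
\begin{equation}\label{eq:simple}
\loss=O\big(L(u)+N(u)+\move(u)\big).
\end{equation}
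If all values are at least $v_{\min}>0$, then $N(u)\le L(u)/v_{\min}$, so \eqref{eq:main} gives a loss ratio as close to one as we like.

The single choice $u=v$ has $L(u)=N(u)=0$ and gives average loss $O(\bar\eps^{1/2}+T^{-1/2})$. This already contains the adversarial revenue bound of \cite{PSTW}, with no logarithms and no monotonicity. Other schedules give polynomially more.

\emph{Noise and bursts (Theorem~\ref{thm:target}).}
Let $v_t=W_t+\xi_t$, where $|W_{t+1}-W_t|\le\eps_t$ and the rates split into $k$ monotone runs. Let the noise $\xi_t$ be adversarial, with $|\xi_t|\le\gamma$ at all but $C$ steps. Then
\[
\loss=O\Big(\sum_t\eps_t^{1/2}+\gamma T+C+\sqrt{kT}\Big),
\]
and $\eps_t^{1/2}$ improves to $\eps_t^{2/3}$ if $W$ is a martingale. The bound $\sqrt{TV}$, applied to the variation of the values, can be as large as $\sqrt\gamma\,T$ for the noise and $\sqrt{CT}$ for the outliers. For $k=1$ and no noise, the sums over $t$ also occur inside the proofs of \cite{PSTW}, with logarithmic factors.

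\emph{Optimality for each distribution (Theorem~\ref{thm:instance}).}
Let the value be a reflected random walk with any bounded symmetric step $X$, plus bounded i.i.d.\ noise $\xi$. The best long-run loss per step of a seller who knows both distributions is $\Theta(\rho+\kappa)$, where
\[
\E\min(X^2/\rho,|X|)=\rho^2,\qquad \kappa=\inf_a\big[\Pr(\xi<a)+\E(\xi-a)^+\big].
\]
Our algorithms attain this order knowing neither distribution. Steps $\pm\eps$ give $\rho=\eps^{2/3}$, the case studied in \cite{PSTW}. Steps with truncated power tails $(\eps/x)^\alpha$ give $\rho$ of order $\eps^{\alpha/(1+\alpha)}$ for fixed $1<\alpha<2$, and of order $\sqrt{\eps\log(1/\eps)}$ for $\alpha=1$. When the noise dominates, we come within a factor $1+O(\eta)$ of the informed seller.

\paragraph{Our techniques}
\emph{Step 1: fixed resolution, constant ratio (Section~\ref{sec:warmup}).}
We fix a finest price scale $1/d$ and keep an interval that need not contain the value. A potential measures its distance from the schedule in units of its width. An outlier can do much harm only by hitting a rare random check, so its expected cost is constant.

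\emph{Step 2: fixed resolution, ratio close to one (Section~\ref{sec:sharp}).}
We replace the interval by a belief about the schedule. For every joint distribution of the schedule's price and the value, either some price reveals enough to pay for its own loss, or some price is almost as good as the schedule. The exchange rate between loss and information does not depend on $d$. This is why no logarithms appear.

\emph{Step 3: dynamic, unknown resolution (Section~\ref{sec:main}).}
We let $d$ walk on the powers of two. Random audits halve it at a rate proportional to the seller's own unobserved loss, and a slow clock doubles it.

\paragraph{Comment on tightness.}
The movement term has the right order, by the lower bound in Theorem~\ref{thm:target}. Its coefficient must grow as $\eta\to0$, by the $\Omega(T^{2/3})$ lower bound of \cite{KL}, but we do not claim that the exponent $5$ is optimal. The term $N(u)$ cannot be removed, even from \eqref{eq:simple} (Appendix~\ref{app:N}). The algorithm behind \eqref{eq:main} comes from a minimax argument, and we make no claim about its running time. We do not treat the symmetric loss of \cite{PSTW}.

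\section{Warmup: Resolution is Fixed, Loss Ratio is Constant}\label{sec:warmup}

Let $0<\theta\le1$, $M\ge20$ and $b:[0,1]^2\to[0,\infty)$. A \emph{$(\theta,M,b)$-tracker} consists of a pricing rule and a potential $\Phi_d$ for each \emph{resolution} $d\in\{1,2,4,\dots\}$. In state $\omega$ the rule posts a random price $p$, sees the feedback, and moves to a state $\omega'$. We require, for all states $\omega$ and all $u,u',v\in[0,1]$,
\begin{gather}
0\le\Phi_d(\omega,u)\le Md,\qquad |\Phi_d(\omega,u)-\Phi_d(\omega,u')|\le Md\,|u-u'|,\tag{T1}\\
\E\big[\ell(p,v)+\theta\lambda(p,v)+\Phi_d(\omega',u)-\Phi_d(\omega,u)\big]\le b(u,v)+8/d.\tag{T2}
\end{gather}
In (T2) the value is $v$ and the expectation is over the rule's coins. The slack $\theta\lambda$ will later pay for tuning $d$.

\begin{theorem}\label{thm:warmup}
There is a $(1,900,260\lambda)$-tracker whose state is an interval.
\end{theorem}

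\begin{proof}
The state is an interval $[x,y]$ with width $s$ and midpoint $c$. It starts at $[0,1]$. To \emph{offer} a real number $q$ means to post the nearest point of $[0,1]$. The offer is \emph{accepted} if $q\le v$, which the seller can always determine.

\medskip\noindent\textbf{Algorithm 1.} Offer $y$ with probability $s/16$, and offer $x$ otherwise.
\begin{itemize}
\item If $y$ is accepted, \emph{expand} to $[x,y+s]$.
\item If $y$ is refused and $s>1/d$, \emph{shrink} to $[c,y]$.
\item If $x$ is refused, \emph{shift} to $[x-s/2,y-s/2]$.
\item In the other cases keep the interval.
\end{itemize}

The states satisfy $c>0$ and $y\le2$, and $s$ is a power of two in $[1/d,2]$. Indeed, an expansion requires $y\le1$, hence $s=2(y-c)<2$ and so $s\le1$. A shift moves the midpoint to $x>v\ge0$.

Put $z=(u-c)/s$ and
\[
\phi=6z^++z^-+2\log_2(sd),\qquad \Phi_d=64\phi .
\]
Since $|z|\le2/s\le 2d$, we have $0\le\phi\le14d$. Also $\phi$ is $6d$-Lipschitz in $u$, so (T1) holds. Expanding, shrinking and shifting send $z$ to $z/2-1/4$, $2z-1/2$ and $z+1/2$ respectively.

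Let $\Lambda=\E\lambda(p,v)\le2$, and let $\Delta$ be the expected change of $\phi$. Since $\ell\le\lambda$, it suffices to show that $2\Lambda+64\Delta\le260\lambda(u,v)+4/d$.

\emph{Case 1: $v<u$.} A shift raises $\phi$ by at most $3$. The other moves raise it by at most $12/s+2$ and have probability at most $s/16$. So $\Delta\le4$, while $\lambda(u,v)\ge1$.

In the remaining cases $\lambda(u,v)=v-u$.

\emph{Case 2: $u\le v<x$.} Here $z<-1/2$. A shift has probability at least $7/8$ and lowers $\phi$ by $1/2$. A shrink raises $\phi$ by at most $(y-u)/s\le2/s$. So $\Delta\le-5/16$ and $2\Lambda+64\Delta<0$.

\emph{Case 3: $\max(u,x)\le v<y$.} Here $\Lambda\le s+s/8\le2s$. If $s=1/d$, then $\Delta=0$ and we are done. Otherwise a shrink lowers $z$ by $(y-u)/s\le1+(v-u)/s$ and lowers the logarithmic term by $2$. So $16\Delta\le(v-u)-s$, and $2\Lambda+64\Delta\le4(v-u)$.

\emph{Case 4: $\max(u,y)\le v$.} Here $\Lambda\le v-x$ and $s\le v-x$. If $u$ were equal to $v$, an expansion would lower $6z^++z^-$ by $3(v-x)/s$. For the actual $u$, this decrease differs by at most $9(v-u)/s$. So $16\Delta\le9(v-u)-3(v-x)+2s$, and $2\Lambda+64\Delta\le36(v-u)$.
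\end{proof}

\section{Resolution is Fixed, Loss Ratio is Close to One}\label{sec:sharp}

Fix $\eta\in(0,1]$ and $d$. Let $\theta=\eta/6000$, $\delta=1/d$ and $\grid=\{0,\delta,\dots,1\}$. The state will be a \emph{belief} $\nu$, that is, a distribution on $\grid$.

We score a belief in two ways. Let $c_\nu$ be its smallest median, and let $s_\nu=\delta+\E_{u\sim\nu}|u-c_\nu|$. Let $J$ be an independent random integer with law $\pi(j)=2^{-|j|}/3$, and let $\hat\nu$ be the law of $u+\delta J$ for $u\sim\nu$. For $u\in\grid$ define $\phi=\phi_1+\phi_2$, where
\[
\phi_1(\nu,u)=\frac{\delta+|u-c_\nu|}{s_\nu}+\ln(s_\nu d),\qquad
\phi_2(\nu,u)=\E\ln\frac{\pi(J)}{\hat\nu(u+\delta J)}.
\]
The first score rewards detecting a distant schedule. The second rewards telling nearby prices apart.

Since $\delta\le s_\nu\le2$, the score $\phi_1$ lies in $[0,3d]$ and is $d$-Lipschitz in $u$. The score $\phi_2$ is a Kullback--Leibler divergence, so it is nonnegative. We have $\hat\nu(u+\delta j)\ge2^{-d}\pi(j)$ and $\hat\nu(y\pm\delta)\ge\hat\nu(y)/2$, so $\phi_2$ is at most $d$ and is $d$-Lipschitz. Thus
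\begin{equation}\label{eq:range}
0\le\phi\le4d,\qquad \phi\text{ is $2d$-Lipschitz in }u.
\end{equation}
Both scores are \emph{proper}: when $u\sim\mu$, the expected score is smallest at $\nu=\mu$. Indeed,
\begin{gather}
\E\phi_1(\nu,u)\ge s_\mu/s_\nu+\ln(s_\nu d)\ge1+\ln(s_\mu d)=\E\phi_1(\mu,u),\label{eq:proper1}\\
\E\phi_2(\nu,u)-\E\phi_2(\mu,u)=\KL(\hat\mu\|\hat\nu).\label{eq:proper2}
\end{gather}

In the next two lemmas $(u,v)$ has an arbitrary joint law on $\grid^2$, and $\mu$ is the law of $u$. For a price $p\in\grid$, let $\sigma=\one\{p\le v\}$ and let $\mu_\sigma$ be the law of $u$ given $\sigma$. For an answer of probability zero take $\mu_\sigma=\mu$. Put
\[
R(p)=\Pr(v<p),\qquad \Lambda(p)=\E\lambda(p,v),\qquad D(p)=\E[\phi(\mu,u)-\phi(\mu_\sigma,u)].
\]
The quantity $D(p)$ measures what posting $p$ reveals about $u$.

\begin{lemma}\label{lem:info}
For all $p,x\in\grid$ and $E\subseteq\grid$,
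\begin{gather}
\big|\Pr(u\in E,\ v<p)-\mu(E)R(p)\big|\le7\sqrt{R(p)D(p)},\label{eq:near}\\
\E\big[|u-x|\one\{v\ge p\}\big]\le4\big(\delta+\E|u-x|\big)\big(\Pr(v\ge p)+D(p)\big).\label{eq:far}
\end{gather}
\end{lemma}

\begin{proof}
Split $D(p)=D_1+D_2$ according to the two scores. Both parts are nonnegative by properness.

The smoothing can be inverted: $\nu(y)=5\hat\nu(y)-2\hat\nu(y-\delta)-2\hat\nu(y+\delta)$. Hence total variation distances satisfy $\TV(\mu_0,\mu)\le9\,\TV(\hat\mu_0,\hat\mu)$. By \eqref{eq:proper2} and Pinsker's inequality $\KL\ge2\,\TV^2$,
\[
D_2\ge R(p)\KL(\hat\mu_0\|\hat\mu)\ge\tfrac2{81}R(p)\TV(\mu_0,\mu)^2.
\]
The left side of \eqref{eq:near} is at most $R(p)\TV(\mu_0,\mu)$, which proves \eqref{eq:near}.

Let $P$ be the law of $\sigma$. Define another law on $\{0,1\}$ by $Q(i)=\E[(\delta+|u-c_\mu|)\one\{\sigma=i\}]/s_\mu$. A median minimizes the mean distance, so $P(i)s_{\mu_i}\le s_\mu Q(i)$. By \eqref{eq:proper1}, and since $\KL$ dominates the squared Hellinger distance,
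\[
D_1=\sum_iP(i)\ln\frac{s_\mu}{s_{\mu_i}}\ge\KL(P\|Q)\ge\big(\sqrt{P(1)}-\sqrt{Q(1)}\big)^2.
\]
So $Q(1)\le2P(1)+2D(p)$. The left side of \eqref{eq:far} is at most $s_\mu Q(1)+|c_\mu-x|P(1)$. Now use $s_\mu\le\delta+\E|u-x|$ and $|c_\mu-x|\le2\E|u-x|$.
\end{proof}

The next lemma is the key step. If no price is informative compared with its cost, then one fixed price does almost as well as the random price $u$, even though $u$ may be correlated with $v$.

\begin{lemma}\label{lem:key}
Suppose that $D(p)\le\theta^8\Lambda(p)$ for all $p\in\grid$. Then some $p\in\grid$ satisfies
\[
\E[\ell(p,v)+\theta\lambda(p,v)]\le\E[\ell(u,v)+\eta\lambda(u,v)]+3\delta.
\]
\end{lemma}

\begin{proof}
Let $x$ minimize $\Lambda$ on $\grid$. Put $g=\E\lambda(u,v)$ and $S=\delta+g+\Lambda(x)$. Since $|p-v|\le\lambda(p,v)$,
\[
\delta+\E|u-x|\le S,\qquad \E|v-x|\le S,\qquad R(x)\le\Lambda(x)\le S.
\]
For $a\in[0,1]$ define
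\[
\ell_a(p,v)=\ell(p,v)+a\one\{v<p\}=v-p+(a+p)\one\{v<p\},\qquad \ell_a^*=\min_{p\in\grid}\E\ell_a(p,v).
\]
Note that $0\le\ell_a^*\le S$. We claim that
\begin{equation}\label{eq:claim}
\ell_a^*\le\E\ell_a(u,v)+700\,\theta S+\delta.
\end{equation}

Let $h=\delta\lceil\theta S/\delta\rceil\in[\theta S,\theta S+\delta]$. If $|u-x|\le S/\theta$, let $\tilde u$ be $u$ rounded down to a multiple of $h$. Otherwise let $\tilde u=x$. Then $\tilde u$ takes at most $5/\theta^2$ values. They all lie in $\grid$ and within $3S/\theta$ of $x$.

\emph{The cost of replacing $u$ by $\tilde u$.}
Lowering a price from $p$ to $p'$ raises $\ell_a$ by at most $(p-p')\one\{v\ge p\}$. Raising a price to $p$ raises $\ell_a$ by at most $2\cdot\one\{v<p\}$. There are three contributions.
\begin{itemize}
\item The event $|u-x|\le S/\theta$ contributes at most $h\le\theta S+\delta$.
\item If the event $u>x+S/\theta$ is possible, let $p$ be the least grid point above $x+S/\theta$. Markov's inequality gives $\Pr(v\ge p)\le\theta$. By \eqref{eq:far}, the event contributes at most $4S(\theta+2\theta^8)\le12\theta S$.
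\item The event $u<x-S/\theta$ has probability at most $\theta$. By \eqref{eq:near} at the price $x$, it contributes at most $2(\theta S+7\theta^4S)\le16\theta S$.
\end{itemize}
Hence $\E\ell_a(\tilde u,v)\le\E\ell_a(u,v)+29\theta S+\delta$.

\emph{Comparing $\tilde u$ with the best fixed price.}
For a value $p$ of $\tilde u$, let $w_p=\Pr(\tilde u=p)$ and $P_p=\Pr(\tilde u=p,\ v<p)$. We have $\E|v-p|\le4S/\theta$, so $R(p)\le\Lambda(p)\le2R(p)+4S/\theta$. Since $\tilde u$ is a function of $u$, \eqref{eq:near} gives $P_p\ge w_pR(p)-7\theta^4\Lambda(p)$. Together with $P_p\ge0$, this yields
\[
P_p\ge(w_p-14\theta^4)^+R(p)-28\theta^3S.
\]
Put $r_p=\ell_a^*+p-\E v$. Then $|r_p|\le5S/\theta$, and the definition of $\ell_a^*$ gives $(a+p)R(p)\ge r_p$. Therefore
\[
(a+p)P_p\ge(w_p-14\theta^4)^+r_p-56\theta^3S\ge w_pr_p-126\theta^3S.
\]
Summing over the at most $5/\theta^2$ values of $p$,
\[
\E\ell_a(\tilde u,v)=\E v-\E\tilde u+\sum_p(a+p)P_p\ge\ell_a^*-630\,\theta S.
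\]
This proves \eqref{eq:claim}.

We apply \eqref{eq:claim} twice. With $a=1$ it reads $\Lambda(x)\le g+700\theta S+\delta$. As $700\theta\le1/2$, we get $S\le4(g+\delta)$. With $a=\theta/(1+\theta)$ we have $(1+\theta)\ell_a=\ell+\theta\lambda$, so
\[
\min_p\E[\ell(p,v)+\theta\lambda(p,v)]\le\E\ell(u,v)+\theta g+5600\,\theta(g+\delta)+2\delta\le\E\ell(u,v)+\eta g+3\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,1]$ and $\theta=\eta/6000$, there is a $(\theta,8\theta^{-8},\ell+\eta\lambda)$-tracker.
\end{theorem}

\begin{proof}
Let $\Phi_d=2\theta^{-8}\phi$ and $b=\ell+\eta\lambda$. Fix a state $\nu$. A \emph{plan} is a triple $(p,\nu_0,\nu_1)$: post $p\in\grid$, and move to the belief $\nu_\sigma$ on feedback $\sigma$. Its cost vector in $\mathbb R^{\grid\times\grid}$ is
\[
\Gamma(u,v)=\ell(p,v)+\theta\lambda(p,v)+\Phi_d(\nu_{\one\{p\le v\}},u)-\Phi_d(\nu,u)-b(u,v).
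\]

For every law of $(u,v)$, some plan has $\E\Gamma\le3\delta$. To see this, take $\nu_\sigma=\mu_\sigma$. By properness, the expected change of potential is at most $-2\theta^{-8}D(p)\le0$. If some $p$ has $D(p)>\theta^8\Lambda(p)$, that price gives $\E\Gamma\le2\Lambda(p)-2\theta^{-8}D(p)<0$. Otherwise take the price from Lemma~\ref{lem:key}.

It follows that the convex hull of the cost vectors meets the open convex set $(-\infty,4\delta)^{\grid\times\grid}$. If it did not, a separating hyperplane would give a law under which every plan has $\E\Gamma\ge4\delta$. So some finite mixture of plans has expected cost below $4\delta$ at every $(u,v)\in\grid^2$.

\medskip\noindent\textbf{Algorithm 2.} Start from the uniform belief. In state $\nu$, draw a plan from such a mixture and execute it.
\medskip

It remains to treat points off the grid. Let $u\in\grid$, and let $\bar v$ be $v$ rounded down to $\grid$. Passing from $\bar v$ to $v$ changes no feedback and changes $\Gamma$ by $(\theta-\eta)(v-\bar v)\le0$. So the bound holds for all $v\in[0,1]$.

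For $u\in[0,1]$, let $U$ be the unbiased random rounding of $(u-\delta)^+$ to its neighboring grid points. We take $\E\Phi_d(\nu,U)$ as the final potential at $u$. It is a shifted linear interpolation, so \eqref{eq:range} gives (T1). Since $u-2\delta\le U\le u$, we have $b(U,v)\le b(u,v)+4\delta$. Averaging the grid inequality over $U$ gives (T2).
\end{proof}

\section{Resolution is Dynamic, Unknown}\label{sec:main}

We now tune the resolution online and prove the main theorem.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is an online pricing algorithm, depending only on $\eta$, such that for every horizon, every adversary and every schedule $u$,
\[
\loss\le(1+\eta)L(u)+\eta N(u)+O(\eta^{-5})\,\move(u).
\]
Further, an algorithm with no parameters and $O(1)$ arithmetic operations per step has $\loss=O(L(u)+N(u)+\move(u))$.
\end{theorem}

\begin{proof}
We turn any $(\theta,M,b)$-tracker into an algorithm with
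\begin{equation}\label{eq:reduction}
\loss\le\E\sum_tb(u_t,v_t)+O(\sqrt M/\theta)\,\move(u).
\end{equation}
The two claims then follow from Theorems~\ref{thm:sharp} and~\ref{thm:warmup}.

\medskip\noindent\textbf{Algorithm 3.} Start with $d=1$. Restart the tracker whenever $d$ changes. At each step do exactly one of the following.
\begin{itemize}
\item \emph{Audit}, with probability $\theta/(2Md)$. Draw $p$ as the tracker would, but do not update its state. Toss a fair coin. On heads, post $p$ and raise an alarm if there is no sale. On tails, post a uniform price in $[0,1]$ and raise an alarm if it exceeds $p$ and sells. After an alarm, halve $d$ unless $d=1$.
\item \emph{Refine}, with probability $9/(Md^2)$. Post $0$ and double $d$.
\item \emph{Track}, otherwise. Run one step of the tracker at resolution $d$.
\end{itemize}

Fix the current state $(d,\omega)$ and the pair $(u,v)$. Let $\Lambda=\E\lambda(p,v)$ for the tracker's price $p$. An audit raises an alarm with probability
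\[
\tfrac12\Pr(p>v)+\tfrac12\E(v-p)^+\in[\Lambda/4,\Lambda/2].
\]
Audits and refinements together have probability at most $1/(2d)$, so they add at most $1/d$ to the expected loss.

For a target resolution $m=2^j$ with $j\in\mathbb Z$, define the nonnegative potential
\[
\Psi_m(d,\omega,u)=\begin{cases}\Phi_d(\omega,u)+3M(m-d)&\text{if }d\le m,\\ 16Md/\theta&\text{if }d>m.\end{cases}
\]
We claim that in one step, with $u$ and $m$ held fixed,
\begin{equation}\label{eq:step}
\E[\text{revenue loss}+\text{change of }\Psi_m]\le b(u,v)+\frac{300}{\theta m}.
\end{equation}

Suppose that $d\le m$. Tracking has probability at least $1/2$, so by (T2) it contributes at most $b(u,v)+8/d-\theta\Lambda/2$. An alarm has probability at most $\theta\Lambda/(4Md)$ and raises $\Psi_m$ by at most $Md/2+3Md/2$. So alarms contribute at most $\theta\Lambda/2$. Apart from the change of $\Psi_m$ in a refinement, the total is therefore at most $b(u,v)+9/d$. If $d<m$, a refinement changes $\Psi_m$ by at most $2Md-3Md$, which contributes at most $-9/d$. If $d=m$, it raises $\Psi_m$ by at most $32Mm/\theta$, which contributes at most $288/(\theta m)$. In both cases \eqref{eq:step} holds.

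Suppose that $d>m$. Refinements add $144/(\theta d)$ to the expected change of $\Psi_m$. If $d=1$, the loss is at most $1=1/d$. If $d\ge2$, the expected loss is at most $\Lambda+1/d$. In that case an alarm has probability at least $\theta\Lambda/(8Md)$ and lowers $\Psi_m$ by at least $8Md/\theta$, which cancels $\Lambda$. The total is at most $145/(\theta m)$. This proves \eqref{eq:step}.

Now fix a partition $\mathcal P$, and use a target $m_I$ on each interval $I\in\mathcal P$. Besides the seller's moves, the potential has three sources.
\begin{itemize}
\item Inside $I$, replacing $u_t$ by $u_{t+1}$ adds at most $Mm_I|u_{t+1}-u_t|$, by (T1).
\item Passing from $I$ to the next interval $I'$ adds at most $3Mm_{I'}$ if $d\le m_{I'}$, at most $16Mm_I/\theta$ if $m_{I'}<d\le m_I$, and nothing otherwise.
\item The initial potential is at most $3Mm_I+16M/\theta$, where $I$ is the first interval.
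\end{itemize}
The pair $(u_t,v_t)$ is chosen before the coins of step $t$, so we may sum \eqref{eq:step} over time:
\[
\loss\le\E\sum_tb(u_t,v_t)+\frac{16M}{\theta}+\frac1\theta\sum_{I\in\mathcal P}\Big(\frac{300|I|}{m_I}+19Mm_I\big(1+V_I(u)\big)\Big).
\]
Choose $m_I$ within a factor of two of $\sqrt{|I|/(M(1+V_I(u)))}$, and take the best partition. The last term becomes $O(\sqrt M/\theta)\move(u)$.

Finally, note that $\move(u)\ge\sqrt T$. If $T\ge M$, then $M\le\sqrt{MT}$, so the term $16M/\theta$ is absorbed. If $T<M$, then $\loss\le T\le\sqrt{MT}$ directly. This proves \eqref{eq:reduction}.
\end{proof}

\section{Buyer's Value is a Noisy Moving Target}\label{sec:target}

Let $W_t$ be a real process with steps $X_t=W_{t+1}-W_t$, and let $\E_t$ denote expectation given $W_1,\dots,W_t$. We call deterministic numbers $\rho_1,\dots,\rho_{T-1}\in[0,1]$ \emph{effective rates} for $W$ if
\[
|\E_tX_t|\le\rho_t^2\qquad\text{and}\qquad\E_t\min(X_t^2/\rho_t,|X_t|)\le\rho_t^2,
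\]
where $\rho_t=0$ means $X_t=0$. If $|X_t|\le\eps_t\le1$, we may take $\rho_t=\eps_t^{1/2}$. If $W$ is also a martingale, we may take $\rho_t=\eps_t^{2/3}$. So the definition covers both environments of \cite{PSTW}. The same truncated moment appears in Klass's estimates for sums of independent variables \cite{Klass}.

\begin{theorem}\label{thm:target}
Let $v_t=F(W_t)+\xi_t\in[0,1]$, where $F$ is $1$-Lipschitz and the adversary picks $W_t$ and $\xi_t$ at step $t$. Suppose that $W$ has effective rates that split into $k$ monotone runs. Let $K=\inf_a\sum_t[\Pr(\xi_t<a)+\E(\xi_t-a)^+]$. Then the second algorithm of Theorem~\ref{thm:main} has
\[
\loss=O\Big(K+\sum_t\rho_t+\sqrt{kT}\Big).
\]
Further, for every non-increasing sequence $\eps_t\le1$, even a seller who knows the sequence loses $\Omega(\sum_t\eps_t^{1/2})-O(\log T)$ on some values with $|v_{t+1}-v_t|\le\eps_t$.
\end{theorem}

\begin{proof}
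Set $\rho_T=\rho_{T-1}$. In a run of length $n$, let $r_t$ be $\max(\rho_t,n^{-1/2})$ rounded up to a power of two. Cut the run into the maximal intervals $I$ on which $r_t$ has a constant value $r_I$. These values are distinct within the run, so their reciprocals sum to at most $2\sqrt n$. Summing over the runs with Cauchy--Schwarz,
\begin{equation}\label{eq:runs}
\sum_I\big(r_I|I|+1/r_I\big)=O\Big(\sum_t\rho_t+\sqrt{kT}\Big).
\end{equation}

Fix $I$ and write $r=r_I$. We follow $W$ lazily, as in the theory of truncated variation \cite{Loch}. Start with $Y_t=W_t$ at the first step of $I$. Let $Y_{t+1}$ be the point of $[W_{t+1}-r,W_{t+1}+r]$ nearest to $Y_t$, and put $e_t=W_t-Y_t$. Let $H(e)=e^2/(2r)$ for $|e|\le r$, and $H(e)=|e|-r/2$ otherwise. Then $|H'|\le1$ and $H'$ is $(1/r)$-Lipschitz, so
\[
|Y_{t+1}-Y_t|=H(e_t+X_t)-H(e_{t+1})\le H(e_t)-H(e_{t+1})+H'(e_t)X_t+2\min(X_t^2/r,|X_t|).
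\]
Since $r\ge\rho_t$, telescoping shows that the expected variation of $Y$ on $I$ is at most $3r^2|I|$.

Fix $a$, and let $u_t$ be $F(Y_t)-r+a$ clipped to $[0,1]$. If $\xi_t\ge a$, then
\begin{equation}\label{eq:gap}
0\le v_t-u_t\le2r+\xi_t-a.
\end{equation}
Otherwise $\lambda(u_t,v_t)\le2$. Hence $L(u)+N(u)\le2\sum_t[r_t+\Pr(\xi_t<a)+\E(\xi_t-a)^+]$. Also
\[
\sqrt{|I|(1+V_I(u))}\le\sqrt{|I|}+2r|I|\le3r|I|+1/r.
\]
The upper bound follows from \eqref{eq:runs} and Theorem~\ref{thm:main}.

For the lower bound we adapt the construction of \cite{PSTW} to each scale. Let $\rho_t=\eps_t^{1/2}$. For each power of two $n\le T$, the steps with $\rho_t\in[1/n,2/n)$ form an interval. Cut it into blocks of $2n$ steps and discard the remainder. The discarded steps, and those in no such interval, contribute $O(\log T)$ to $\sum_t\rho_t$. So there are $\Omega(\sum_t\rho_t)-O(\log T)$ blocks.

The value is $1/2$ outside the blocks. In each block, a fair coin decides whether it stays at $1/2$, or rises for $n$ steps and falls for $n$ steps with slope $1/(2n^2)$. Fix the past and the seller's coins, and consider the prices that would be posted in the block if every one of them sold. If one exceeds $1/2$, the flat path causes a lost sale worth $1/2$. If none does, the loss on the other path is at least its area above $1/2$, which is $1/2$. So each block costs at least $1/4$ in expectation.
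\end{proof}

We finish by comparing our algorithms with a seller who knows the distribution of the values. A bounded martingale converges, so to keep the target moving we reflect it. In the \emph{noisy walk},
\[
v_t=F(W_t)+\xi_t,\qquad F(w)=\tfrac14+\operatorname{dist}(w,\mathbb Z).
\]
Here $W_1$ is uniform in $[0,1]$, the steps $X_t$ are symmetric with $|X_t|\le1/16$, and the $\xi_t$ are copies of a variable $\xi\in[-1/8,1/8]$. All of these are independent. Thus $v_t\in[1/8,7/8]$.

Let $\rho_t$ be the positive solution of $\E\min(X_t^2/\rho_t,|X_t|)=\rho_t^2$, or $0$ if $X_t=0$. Let $\kappa$ be as in Section~\ref{sec:results}. Let $\best$ be the infimum of the loss over all sellers who know $T$ and all these distributions.

\begin{theorem}\label{thm:instance}
Consider any noisy walk with non-increasing $\rho_t$, for instance one with i.i.d.\ steps. Then
\[
\best\ge\Omega\Big(\kappa T+\sum_t\rho_t\Big)-O(\log T).
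\]
Consequently, the second algorithm of Theorem~\ref{thm:main} has $\loss=O(\best+\sqrt T)$. Further, the first algorithm has
\[
\loss\le(1+O(\eta))\,\best+O(\eta^{-6})\Big(\sum_t\rho_t+\sqrt T\Big).
\]
\end{theorem}

\begin{proof}
\emph{The cost of the noise.}
For $w\in[1/4,3/4]$ let
\[
G(w,a)=\E(\xi-a)^++\E[(w+\xi)\one\{\xi<a\}],\qquad f(w)=\inf_{|a|\le1}G(w,a).
\]
Since $\xi_t$ is independent of $(W_t,p_t)$ and $w+\xi\ge1/8$,
\begin{equation}\label{eq:noise}
\best\ge\sum_t\E f(F(W_t))\ge\kappa T/8.
\end{equation}

\emph{The cost of the walk.}
Group the steps by $\rho_t\in[1/n,2/n)$ as in the previous proof, now in blocks of $n$ steps. There are $\Omega(\sum_t\rho_t)-O(\log T)$ blocks. We show that a block $t_0,\dots,t_0+n-1$ causes expected loss $\Omega(1)$ at the times $t_0+1,\dots,t_0+n$.

Condition on $W_1,\dots,W_{t_0}$, on all the noise, and on the seller's coins. With probability $1/4$, the fractional part of $W_{t_0}$ lies in $[1/8,3/8]$. Assume that it does. Let $S_j=W_{t_0+j}-W_{t_0}$, and let $B$ be the event $\max_{j\le n}|S_j|>1/8$. Whenever $|S_j|\le1/8$, we have $F(W_{t_0+j})=F(W_{t_0})+S_j$.

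Given $|X_{t_0}|$, the next value is equally likely to be either of two points at distance $2|X_{t_0}|\le1/8$. Any price loses at least $2|X_{t_0}|$ at one of them. So the block costs at least $\E|X_{t_0}|\ge1/n^2$. We may therefore assume that $n$ exceeds a large absolute constant.

We need two estimates. First, $\E X_t^2\le\rho_t^2\le4/n^2$ in the block, so $\E S_j^2\le4/n$. When $|S_j|$ first exceeds $1/32$, it is at most $3/32$. For $B$ to occur, the walk must then move by more than $1/32$ again. Two applications of Kolmogorov's maximal inequality, and then Cauchy--Schwarz, give
\begin{equation}\label{eq:B}
\Pr(B)=O(n^{-2}),\qquad \E[\one_B|S_j|]=O(n^{-3/2}).
\end{equation}

Second, let $Z=(\sum_iX_i^2)^{1/2}$, where the sum is over the first $j$ steps of the block. Let $Z_i$ be the same quantity with step $i$ omitted. Then $Z\ge\sum_iX_i^2/(|X_i|+Z_i)$, with $0/0=0$. If $\E Z\le1/n$, independence and Jensen's inequality give
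\[
\E Z\ge\sum_i\E\frac{X_i^2}{|X_i|+1/n}\ge\frac12\sum_i\E\min(nX_i^2,|X_i|)\ge\frac{j}{2n^2}.
\]
The same conclusion is trivial if $\E Z>1/n$. Khintchine's inequality states that $\E|\sum_i\pm x_i|\ge(\sum_ix_i^2/3)^{1/2}$ for independent fair signs. Applying it given the $|X_i|$ yields
\begin{equation}\label{eq:spread}
\E S_j^+=\tfrac12\E|S_j|\ge j/(8n^2).
\end{equation}

Write the price posted at time $t_0+j$, after sales at times $t_0+1,\dots,t_0+j-1$, as $F(W_{t_0})+\xi_{t_0+j}+h_j$. Under our conditioning the $h_j$ are constants. Let $A$ be the event that $S_j\ge h_j$ for all $j\le n$.

Suppose that $\Pr(A)\le1/2$. Outside $A\cup B$, some sale worth at least $1/8$ is lost. By \eqref{eq:B}, the block costs $\Omega(1)$.

Suppose instead that $\Pr(A)>1/2$. Each $S_j$ is symmetric, so every $h_j\le0$. On $A\setminus B$ the loss is $\sum_j(S_j-h_j)\ge\sum_jS_j^+$. Harris's inequality says that non-decreasing functions of independent variables are nonnegatively correlated. Both $\one_A$ and $S_j^+$ are non-decreasing in the steps, so $\E[\one_AS_j^+]\ge\frac12\E S_j^+$. By \eqref{eq:B} and \eqref{eq:spread}, the block costs at least
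\[
\sum_{j\le n}\Big(\frac j{16n^2}-O(n^{-3/2})\Big)\ge\frac1{32}-O(n^{-1/2})=\Omega(1).
\]
Together with \eqref{eq:noise}, this proves the lower bound. Theorem~\ref{thm:target} with $k=1$ and $K=\kappa T$ then gives $\loss=O(\best+\sqrt T)$.

\emph{The factor $1+O(\eta)$.}
Take the intervals $I$, the radii $r_t$ and the lazy path $Y_t$ from the proof of Theorem~\ref{thm:target}. Keep an anchor $w_t$. Reset it to $F(Y_t)$ at the start of each interval, and whenever $F(Y_t)$ is more than $\eta$ away from it. At each reset choose an offset $a_t\in[-1,1]$ with $G(w_t,a_t)\le f(w_t)+r_t$, and keep it until the next reset. Let $u_t$ be $F(Y_t)-r_t+a_t$ clipped to $[0,1]$.

Each reset inside an interval requires $Y$ to have moved by $\eta$, and it changes the offset by at most $2$. So $V_I(u)\le3r_I^2|I|(1+2/\eta)$. By \eqref{eq:runs}, $\move(u)=O(\eta^{-1/2})(\sum_t\rho_t+\sqrt T)$.

Since $\Pr(\xi<a)\le8G(w',a)$, we have $G(w,a)\le(1+8|w-w'|)G(w',a)$ for all $w,w'\in[1/4,3/4]$. We apply this in both directions to $F(W_t)$ and $w_t$, which differ by at most $\eta+r_t$. With \eqref{eq:gap} and $f\le1$, we obtain
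\[
\E[\ell(u_t,v_t)\mid W]\le G(F(W_t),a_t)+2r_t\le(1+O(\eta))f(F(W_t))+O(r_t).
\]
By \eqref{eq:noise}, $L(u)\le(1+O(\eta))\best+O(\sum_tr_t)$. Also $N(u)\le8L(u)$, since all values are at least $1/8$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\appendix

\section{The Charge for Unsold Items is Necessary}\label{app:N}

A schedule loses nothing by failing to sell at value zero. Such steps still hide information from the seller, and this forces the term $N(u)$.

\begin{theorem}
There is no constant $C$ for which an algorithm, even one that knows $T$, guarantees $\loss\le C(L(u)+\move(u))$ for all adversaries and schedules.
\end{theorem}

\begin{proof}
Fix $q\in(0,1/2]$. Let $T=n^2$, $a=1/(4\sqrt n)$ and $h=qa$. Split time into $n$ blocks of length $n$. Each block is independently \emph{special} with probability $q$, and \emph{ordinary} otherwise. Given the type of a block, its values are i.i.d. In an ordinary block they are uniform on $\{0,1\}$. In a special block, probability mass $a$ is moved from $0$ to $1-h$.

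At any price, the feedback of a special block has divergence at most $4a^2$ from that of an ordinary block. By the chain rule and Pinsker's inequality, the seller's views of the two types are within total variation distance $\sqrt{2na^2}\le1/2$ throughout the block.

A price at most $1-h$ has expected loss at least $h/2$ in an ordinary block. A higher price has expected loss at least $a/2$ in a special block. So each step costs at least $\frac12\min\{(1-q)h/2,\ qa/2\}\ge h/8$. Hence $\loss\ge hT/8=qn^{3/2}/32$.

Let $u_t=1$ in ordinary blocks and $u_t=1-h$ in special blocks. Then $L(u)=qhT/2$ and $\move(u)\le\sqrt{T(1+hn)}=O(n^{5/4})$. Letting $n\to\infty$ forces $C\ge1/(4q)$, and $q$ can be arbitrarily small.
\end{proof}

\end{document}
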